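# The width of the base measure decides clustering consistency for Pitman–Yor mixtures of Gaussians with a common covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the posterior number of clusters $K_n$ in Pitman–Yor mixtures of Gaussians on $\mathbb R^d$ with an unknown common covariance matrix, when the data come from a finite mixture of this form with $t$ components. The base measure is Gaussian, with a scale $s_n$ between a constant and a power of $n$. If $s_n=O(\sqrt{\log n})$ and $t\ge2$, no fixed prior on the concentration $\alpha>0$ and discount $\sigma\in[0,1)$ makes $K_n$ consistent. If $s_n\gg(\log n)^{1/2+1/d}$, every such prior does. For fixed $\sigma>0$, consistency holds if and only if $s_n\gg\sqrt{\log n}$.

The common default that scales the base measure by the range of the data lies exactly on this last threshold. Under it, $K_n-t$ has a negative binomial limit when $\sigma>0$ is fixed, and another explicit limit when $\alpha$ and $\sigma$ have independent priors with power-law densities at zero. When $\alpha$ is fixed and only $\sigma$ has such a prior, $K_n$ diverges like $\alpha H\log n$, although earlier simulations suggested consistency. The constant $H$ is an average of the Ingster–Donoho–Jin detection boundary.

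## 1. Introduction

Dirichlet process (DP) and Pitman–Yor (PY) mixtures are often used to count the populations in a sample. Miller and Harrison (2014) showed that, with fixed hyperparameters, the posterior of the number of clusters does not concentrate on the true number of components. Yang et al. (2019) bounded from below the posterior odds of one more cluster. Ascolani (2026) proved that the count is of order $\log n$ in DP location mixtures with a known kernel, a fixed compactly supported base measure and a large enough concentration.

Proposed remedies include post-processing (Guha et al., 2021) and letting the law of the weights depend on $n$ (Ohn and Lin, 2023; Zeng et al., 2023). Closest to practice is to learn the hyperparameters. Ascolani et al. (2023) proved that a prior on the DP concentration $\alpha$ can give consistency for separated kernels of bounded support. For the same kernels and one true component, Lawless et al. (2023) proved that it cannot once there is a fixed discount $\sigma>0$.

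Lawless et al. also simulated a Gaussian mixture with unknown common covariance, taking each of $\alpha$ and $\sigma$ either fixed or random. The results suggested consistency when only $\sigma$ is random, and inconsistency when both are. They left both cases open.

We settle all four cases for that model, in every dimension and for any number of components. The answer depends on the width of the base measure. The simulations use the prior of Malsiner-Walli et al. (2016), which follows Richardson and Green (1997) in setting this width to the range of the data. The width therefore grows like $\sqrt{\log n}$, and we show that this is the critical order. At this order all four models are inconsistent. The one that appeared consistent is the only one whose number of clusters diverges. The other three become consistent if the range is multiplied by a factor that tends to infinity, however slowly.

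It is well known that vague priors favour few components. This is a form of Lindley's paradox, discussed for mixtures by Richardson and Green (1997) and Stephens (2000). To our knowledge, the thresholds and limit laws below are new.

## 2. Preliminaries

The observations $X_{1:n}$ are independent with density
$$f=\sum_{j=1}^t p_j\,\mathcal N(\theta_j^\star,\Sigma_\star),\tag{1}$$
where $p_j>0$, the $\theta_j^\star\in\mathbb R^d$ are distinct and $\Sigma_\star$ is positive definite. No separation condition is imposed. The fitted model is
$$X_i\mid\theta_i,\Sigma\overset{\rm ind}\sim\mathcal N(\theta_i,\Sigma),\qquad \theta_i\mid\tilde P\overset{\rm iid}\sim\tilde P,\qquad \tilde P\mid\alpha,\sigma\sim{\rm PY}(\alpha,\sigma,Q_0),\qquad(\alpha,\sigma)\sim\pi,\tag{2}$$
with an independent prior on $\Sigma$. The hyperprior $\pi$ is a probability measure on $(0,\infty)\times[0,1)$ that does not depend on $n$. Let $K_n$ be the number of distinct values among $\theta_{1:n}$. *Consistency* means that $p(K_n=t\mid X_{1:n})\to1$ in probability under (1).

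Call a prior *regular with index* $a>0$ if it has a density asymptotic to a positive multiple of $x^{a-1}$ as $x\downarrow0$. Gamma and beta priors are regular. We distinguish four regimes.

- **(a)** $\alpha$ and $\sigma\in(0,1)$ are fixed. Put $\alpha_0=\alpha$.
- **(b)** $\sigma\in(0,1)$ is fixed and $\alpha$ has any prior. Let $\alpha_0$ be the infimum of its support.
- **(c)** $\alpha$ is fixed. Either $\sigma$ has a regular prior with index $b$, or $\sigma=0$.
- **(d)** $\alpha$ has a regular prior with index $a$. Either $\sigma$ has an independent regular prior with index $b$, or $\sigma=0$.

The base measure $Q_0$ is Gaussian with covariance equal or asymptotic to $s_n^2B$, for a fixed matrix $B$. A fixed base measure has $s_n=1$. Our main example is the *range prior*
$$Q_0=\mathcal N\big(\hat b_n,\ c_n^2\,{\rm diag}(R_1^2,\dots,R_d^2)\big).\tag{3}$$
Here $R_i$ is the range of the $i$th coordinate of the data, and $\hat b_n$ is the coordinatewise median or midrange. The usual choice is $c_n=1$. Writing $r_n=\sqrt{2\log n}$, we can take $s_n=2c_nr_n$ and $B={\rm diag}(\Sigma_\star)$.

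Define
$$h(w)=\begin{cases}\tfrac12-w^2,&0\le w\le\tfrac12,\\(1-w)^2,&\tfrac12<w<1,\\0,&w\ge1.\end{cases}$$
This is a reparametrization of the detection boundary of Ingster (1997) and Donoho and Jin (2004); see also Cai and Wu (2014). For $w<1$, about $n^{h(w)}$ observations can be shifted by $wr_n$ standard deviations without being noticed in a Gaussian sample of size $n$.

Finally, ${\rm NB}(\tau,\rho)$ is the law with masses $(1-\rho)^\tau\tau_{(j)}\rho^j/j!$ for $j\ge0$, where $\tau_{(j)}$ is the ascending factorial.

## 3. Theoretical results

We work under Assumptions 1 and 2 of Appendix A. They allow a deterministic Gaussian base measure with $1\le s_n\le n^C$, or the range prior with $1/C\le c_n\le n^C$. The prior on $\Sigma$ may be any fixed density that is positive and continuous at $\Sigma_\star$, or the hierarchical Wishart prior of Malsiner-Walli et al. (2016).

**Theorem 1** *Consider model (2) with data from (1), under Assumptions 1 and 2.*

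1. *If $s_n/(\log n)^{1/2+1/d}\to\infty$, consistency holds for every hyperprior $\pi$.*
2. *If $s_n=O(\sqrt{\log n})$ and $t\ge2$, consistency holds for no hyperprior $\pi$.*
3. *Let $t\ge1$. In regimes (a), (b) and (d), consistency holds if and only if $s_n/\sqrt{\log n}\to\infty$. In regime (c), it holds if and only if $s_n/(\log n)^{1/2+1/d}\to\infty$.*

In particular, a fixed Gaussian base measure gives inconsistency in all four regimes. At the critical scale we can identify the limit.

**Theorem 2** *In the setting of Theorem 1, suppose that $s_n/r_n\to\varsigma\in(0,\infty)$. With $Z\sim\mathcal N(0,I_d)$, put*
$$W=\varsigma\,|\Sigma_\star^{-1/2}B^{1/2}Z|,\qquad\rho=\mathbb P(W<1),\qquad H=\mathbb E\,h(W),\qquad\psi(s)=\frac{1-\mathbb E\,e^{-sh(W)}}{s}.$$

1. *In regimes (a) and (b), the posterior law of $K_n-t$ converges to ${\rm NB}(t+\alpha_0/\sigma,\rho)$.*
2. *In regime (c), $p(K_n=t\mid X_{1:n})=n^{-\alpha H+o_P(1)}$, and for every $\delta>0$,*
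$$p\big(|K_n/\log n-\alpha H|>\delta\mid X_{1:n}\big)\to0.$$
3. *In regime (d) with random $\sigma$, the posterior law of $K_n-t$ converges to the law whose mass at $j\ge0$ is proportional to*
$$\frac1{j!}\int_0^\infty\!\!\int_0^\infty x^{a-1}s^{b-1}e^{-x-ts}\,\psi(s)^j\prod_{i=1}^{t+j-1}(x+is)\,dx\,ds.\tag{4}$$
*If $\sigma=0$, the limit is ${\rm NB}(a+t-1,H)$.*

*All limits hold in probability, and laws converge in total variation.*

**Corollary 3** *Take the range prior with $c_n=c$, in regime (a) or (b), under Assumption 2. Let $\Omega$ be the correlation matrix of $\Sigma_\star$ and put $\tau=t+\alpha_0/\sigma$. Then*
$$p(K_n=t\mid X_{1:n})\to(1-\rho)^\tau,\qquad\rho=\mathbb P\big(Z^\top\Omega^{-1}Z<1/(4c^2)\big).$$
*With probability tending to one, the posterior mode of $K_n$ equals $t$ if $\tau\rho<1$, and exceeds $t$ if $\tau\rho>1$.*

Like Ascolani et al. (2023) and Lawless et al. (2023), we analyse posterior odds. The idea is that the data can neither confirm nor exclude an extra cluster below the detection boundary, while they exclude clusters above it. An extra cluster of size $m$ has prior weight proportional to $(1-\sigma)_{(m-1)}/m!$. For $\sigma>0$ these weights sum to $1/\sigma$, so only the base probability $\rho$ of the region covered by the data matters. For $\sigma=0$ they form the harmonic series, which produces a factor $\log n$. A regular prior on $\sigma$ lets the $t$ large clusters drive $\sigma$ to zero, and this causes the divergence in regime (c). The proofs are in Appendix B.

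## 4. The simulation study revisited

The experiment of Lawless et al. (2023, Section 4) has $d=2$, $t=3$ and $\Sigma_\star=0.05I_2$. Its prior, the standard one of Malsiner-Walli et al. (2016), is (3) with $c_n=1$. Thus $W^2\sim4\chi^2_2$, and
$$\rho=1-e^{-1/8}\approx0.118,\qquad H=\int_0^1h(w)\,\frac w4\,e^{-w^2/8}dw\approx0.018.$$
Theorem 2 gives the following limits for the four panels of their Figure 1.

| Panel | $\alpha$ | $\sigma$ | Posterior behaviour | Limit of $p(K_n=3\mid X_{1:n})$ |
|---|---|---|---|---|
| (a) | $10$ | $1/2$ | $K_n-3\to{\rm NB}(23,\rho)$ | $e^{-23/8}\approx0.056$ |
| (b) | Gamma$(200,20)$ | $1/2$ | $K_n-3\to{\rm NB}(3,\rho)$ | $e^{-3/8}\approx0.687$ |
| (c) | $10$ | Unif$(0,1)$ | $K_n/\log n\to10H\approx0.18$ | $0$ |
| (d) | Gamma$(200,20)$ | Unif$(0,1)$ | law (4) with $a=200$, $b=1$ | in $(0,1)$ |

In panel (c), the leading term $0.18\log n$ increases by less than one between $n=50$ and $n=2000$, so the divergence is easy to miss. With the prior and covariance of panel (b), the posterior mode is consistent exactly when $t\le8$.

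These values are limits. They should not be read as approximations at the simulated sample sizes, because the relevant large parameter is $\log n$.

## 5. Discussion

For Gaussian mixtures with a common covariance and $t\ge2$, no hyperprior gives consistency under a fixed Gaussian base measure or the usual range prior. Widening the base measure does, and it leaves the prior on partitions unchanged. With a fixed positive discount, multiplying the range by $\log\log n$ is enough. A DP with fixed $\alpha$ needs a multiplier much larger than $(\log n)^{1/d}$. This reverses the ordering under the prior, where PY processes produce many more clusters than the DP.

The consistent base measures depend on $n$ or on the data. Our proofs also need a correctly specified Gaussian kernel and a common covariance matrix. They do not cover component-specific covariances, or the kernels of bounded support in the theorem of Lawless et al.

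## Appendix A. Assumptions

Data-dependent hyperparameters are plugged into Bayes' formula. Inequalities are required only for large $n$.

**Assumption 1.** There are a positive definite matrix $B$ and numbers $1\le s_n\le n^C$ such that one of the following holds.

- $Q_0=\mathcal N(b_0,s_n^2B)$ with $b_0$ fixed.
- $\liminf s_n/r_n>0$ and $Q_0=\mathcal N(\hat b_n,\hat B_n)$, where $\hat b_n/s_n\to0$ and $\hat B_n/s_n^2\to B$ in probability. In this case put $b_0=0$.

We write $Q_n=\mathcal N(b_0,s_n^2B)$ and denote its density by $q_n$.

**Assumption 2.** The prior density $\hat\varpi_n$ of $\Sigma$ satisfies $\sup_\Sigma|\hat\varpi_n/\varpi_n-1|\to0$ in probability, for some deterministic probability densities $\varpi_n$. Moreover $\varpi_n(\Sigma_\star)\ge n^{-C}$, and $\varpi_n(\Sigma_n)/\varpi_n(\Sigma_\star)\to1$ whenever $\Sigma_n\to\Sigma_\star$.

## Appendix B. Proof of results

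After an affine change of coordinates, $\Sigma_\star=I$ and $b_0=0$. By passing to subsequences, we may assume that $s_n/r_n\to\varsigma\in[0,\infty]$. Constants $c,C>0$ may change from line to line, and $n$ is large throughout. Put
$$\ell=\log n,\qquad\eta=\ell^{-1/4},\qquad\varepsilon=\ell/\sqrt n,\qquad\gamma=\alpha+t\sigma.$$
We often use that $n^\eta=\exp(\ell^{3/4})$ dominates every factor $e^{O(\sqrt\ell)}$. Expressions at $\sigma=0$ are defined by continuity.

### B.1. The main estimate

Let $e_n(\alpha)=\prod_{i=1}^{n-1}(1+\alpha/i)^{-1}$. Since $\log(1+\alpha/i)\ge\alpha/(i+\alpha)$, we have $e_n(\alpha)\le((1+\alpha)/n)^\alpha$. Together with Stirling's formula, this gives
$$e_n(\alpha)\le n^{-3\alpha/4}\ \text{ for }\alpha\le n^{1/8},\qquad e_n(\alpha)\sim\Gamma(1+\alpha)n^{-\alpha}\ \text{ uniformly for bounded }\alpha.\tag{5}$$
Define a probability measure, with normalizing constant $N_n$, by
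$$\nu_n(d\alpha,d\sigma)=\frac{1\{\alpha\le n^{1/8}\}}{N_n}\,\frac{e_n(\alpha)\,n^{-t\sigma}}{\Gamma(1-\sigma)^t\prod_jp_j^\sigma}\prod_{i=1}^{t-1}(\alpha+i\sigma)\ \pi(d\alpha,d\sigma).$$
As $\pi$ charges a compact subset of $(0,\infty)\times[0,1)$, we have $N_n\ge n^{-C}$. Then (5) implies
$$\limsup_n\int e^{x\gamma}d\nu_n<\infty\quad\text{for every }x>0.\tag{6}$$

For $\theta\sim Q_n$, put $W_n=|\theta|/r_n$, $\rho_n=\mathbb P(W_n<1)$ and $H_n=\mathbb Eh(W_n)$. Then $H_n\le\rho_n/2$, and both quantities are of order $\min\{1,(r_n/s_n)^d\}$. Let
$$\lambda_\sigma(z)=\frac{1-n^{-\sigma z}}\sigma,\qquad\Lambda_n(\sigma)=\mathbb E\,\lambda_\sigma(h(W_n)).$$
Concavity of $\lambda_\sigma$ gives
$$\Lambda_n(\sigma)\ge H_n\lambda_\sigma(1)\ge\tfrac12H_n\min(\ell,1/\sigma).\tag{7}$$

**Proposition 4** *There are deterministic functions $0\le\Lambda_n^-\le\Lambda_n^+$ on $[0,1)$ such that the following hold, with*
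$$S_j^\pm=\int\frac{\Lambda_n^\pm(\sigma)^j}{j!}\prod_{i=0}^{j-1}(\gamma+i\sigma)\,d\nu_n.$$

1. *Uniformly in $\sigma$, $\Lambda_n^-\sim\Lambda_n$. If $\varsigma>0$, also $\Lambda_n^+\sim\Lambda_n$.*
2. *For every $\beta>0$ and all deterministic sets $J_n\subset\{0,\dots,\lfloor\ell^2\rfloor-t\}$,*
$$(1-o_P(1))\sum_{j\in J_n}S_j^-\le\frac{p(K_n-t\in J_n\mid X_{1:n})}{p(K_n=t\mid X_{1:n})}\le(1+o_P(1))\sum_{j\in J_n}S_j^-+O_P\Big(\sum_{j\in J_n}(S_j^+-S_j^-)+n^{-\beta}\Big).$$
3. *For every $\beta>0$, the posterior odds of $\{K_n<t\}$ against $\{K_n=t\}$ are $O_P(n^{-\beta})$. If $\varsigma>0$, so are those of $\{K_n>\ell^2\}$.*

We first deduce the theorems, and then prove the proposition in Sections B.3–B.6.

### B.2. Proofs of the theorems

For $z>0$ with $z\rho_n<1$,
$$\sum_{j\ge0}\frac{(z\Lambda_n)^j}{j!}\prod_{i=0}^{j-1}(\gamma+i\sigma)=(1-z\sigma\Lambda_n)^{-\gamma/\sigma},\qquad e^{z\gamma\Lambda_n}\le(1-z\sigma\Lambda_n)^{-\gamma/\sigma}\le n^{zH_n\gamma}.\tag{8}$$
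For the last inequality, let $Y\ge0$ have $z$ times the law of $h(W_n)$ on $(0,\infty)$, with the remaining mass at zero. By Jensen's inequality, $1-z\sigma\Lambda_n=\mathbb En^{-\sigma Y}\ge n^{-\sigma zH_n}$. When $\varsigma>0$, these bounds apply to $\Lambda_n^\pm$ with $z$ replaced by $z(1+o(1))$.

**Proof of Theorem 2.** In regimes (a), (b) and (d) we also allow $\varsigma=\infty$, with $\rho=H=\psi=0$. For these regimes it suffices to prove two facts:

- for each $j$, $S_j^+$ and $S_j^-$ converge to the claimed odds of $j$ against $0$;
- $\sum_jz^jS_j^+$ is bounded for some $z>1$.

Proposition 4 then gives convergence of the odds of each value and of their sum. Scheffé's lemma gives convergence in total variation.

*Regimes (a) and (b).* By (5) and (6), $\alpha\to\alpha_0$ under $\nu_n$, with bounded exponential moments. Also $\sigma\Lambda_n(\sigma)\to\rho$. Hence $S_j^\pm\to(t+\alpha_0/\sigma)_{(j)}\rho^j/j!$. If $z>1$ and $z\rho<1$, the identity in (8) and the bound (6) show that $\sum_jz^jS_j^+$ is bounded.

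*Regime (d).* Put $(x,s)=(\alpha\ell,\sigma\ell)$. Regularity of the priors gives $N_n\ge\ell^{-C}$. By (5), $e_n(\alpha)n^{-t\sigma}\le n^{-3\gamma/4}$. Thus, for each $\delta>0$, the set $\{\gamma>\delta\}$ contributes $o(1)$ to $\int n^{2\gamma/3}d\nu_n$. On its complement, for small $\delta$, dominated convergence applies in the variables $(x,s)$. It shows that $\int n^{2\gamma/3}d\nu_n$ is bounded, and that the density of $(x,s)$ converges to the probability density proportional to
$$x^{a-1}s^{b-1}e^{-x-ts}\prod_{i=1}^{t-1}(x+is).$$
Since $\Lambda_n(s/\ell)/\ell$ is at most $1/2$ and tends to $\psi(s)$, the limits of $S_j^\pm$ are the odds in (4). If $z>1$ and $z\rho<1$, then $zH<1/2$, so (8) bounds $\sum_jz^jS_j^+$.

When $\sigma=0$, the same argument gives $x$ a Gamma$(a+t-1,1)$ limit. Hence $S_j^\pm\to(a+t-1)_{(j)}H^j/j!$.

*Regime (c).* Under $\nu_n$, the variable $\sigma\ell$ is zero or converges to a gamma law with shape $b$ and rate $t$. As above, $\int n^{t\sigma/2}d\nu_n$ is bounded, and $\nu_n(\sigma\le\ell^{-2})\ge\ell^{-C}$. Use the upper bound in (8) for all $\sigma$. Use the lower bound for $\sigma\le\ell^{-2}$, where $\Lambda_n\sim H\ell$. This gives
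$$\sum_{j\ge0}z^jS_j^\pm=n^{z\alpha H+o(1)}\qquad(0<z<1/\rho).$$
By Chernoff's bound with $z$ close to $1$ on either side, the terms with $|j/\ell-\alpha H|>\delta$ contribute at most $n^{\alpha H-c}$ to $\sum_j S_j^\pm$. The other terms therefore sum to $n^{\alpha H+o(1)}$. Proposition 4 gives both assertions. ∎

**Proof of Theorem 1.** In part 1 we have $H_n\ell\to0$ and $\varsigma=\infty$. By (8), convexity and (6),
$$\sum_{j\ge1}S_j^+\le\int\big(e^{2H_n\ell\gamma}-1\big)\,d\nu_n\le2H_n\ell\int e^\gamma d\nu_n\to0.$$
Proposition 4 gives consistency. Sufficiency in part 3 follows from this and from the case $\varsigma=\infty$ of the preceding proof.

Conversely, consistency forces $S_1^-\to0$. By (7),
$$H_n\int\gamma\min(\ell,1/\sigma)\,d\nu_n\to0.\tag{9}$$
This holds along the full sequence, since every subsequence has a further subsequence along which $\varsigma$ exists.

In regime (c), $\sigma\ell$ is tight under $\nu_n$, so (9) gives $H_n\ell\to0$. In general, $\gamma\min(\ell,1/\sigma)\ge\min(\gamma\ell,1)$. The integral of the right-hand side is bounded away from zero in regimes (a), (b) and (d), so there (9) gives $H_n\to0$. This proves part 3.

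In part 2, $H_n\ge c$, so consistency would give $\nu_n(\gamma\ell\le\delta_n)\to1$ for some $\delta_n\to0$. On this set $e_n(\alpha)n^{-t\sigma}=1+o(1)$, and the same holds with $n^2$ in place of $n$. On the same set $\prod_{i=1}^{t-1}(\alpha+i\sigma)\le1/\ell$, because $t\ge2$. Therefore
$$N_{n^2}\ge(1-o(1))N_n\qquad\text{and}\qquad N_n\le C/\log n.$$
Along $n=2^{2^k}$, the first bound gives $N_n\ge c(3/4)^k$ and the second gives $N_n\le C2^{-k}$. This is a contradiction. ∎

**Proof of Corollary 3.** By Appendix C, $\varsigma=2c$ and $W^2=4c^2Z^\top\Omega^{-1}Z$. Consecutive masses of ${\rm NB}(\tau,\rho)$ have ratio $(\tau+j)\rho/(j+1)$. This equals $\tau\rho$ at $j=0$, and it is nonincreasing in $j$ because $\tau\ge1$. ∎

### B.3. Localization

Until the last step of Section B.6, we use the deterministic priors $Q_n$ and $\varpi_n$. Write $\Pr$ for the resulting joint law of parameters and data. We compare prior masses and marginal likelihoods at polynomial precision, as in Rousseau and Mengersen (2011) and Ascolani (2026).

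A *configuration* consists of $\alpha,\sigma,\Sigma$ and the sizes and locations $(m_i,\theta_i)$ of the clusters. The locations are independent draws from $Q_n$. With the clusters listed in random order, the PY partition formula gives
$$\Pr(K_n=k;\,m_1,\dots,m_k\mid\alpha,\sigma)=\frac{n\,e_n(\alpha)}{k!}\prod_{i=1}^{k-1}(\alpha+i\sigma)\prod_{i=1}^k\omega_\sigma(m_i),\qquad\omega_\sigma(m)=\frac{(1-\sigma)_{(m-1)}}{m!}.\tag{10}$$
Given a configuration, the data are a random permutation of independent variables, $m_i$ of which have law $\mathcal N(\theta_i,\Sigma)$. Put
$$G=\sum_i\frac{m_i}n\delta_{\theta_i},\qquad G_\star=\sum_jp_j\delta_{\theta_j^\star},\qquad f_{G,\Sigma}=G*\mathcal N(0,\Sigma).$$
For these measures and for $f$, a hat denotes the characteristic function. The norm $\|\cdot\|$ is the supremum over frequencies $|u|\le1$.

Fix $T>0$, and let $E_n$ be the event that the data satisfy the following conditions.

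- **(E1)** The empirical characteristic function is within $T/\sqrt n$ of $\hat f$ in $\|\cdot\|$.
- **(E2)** $\max_i|X_i|\le(1+\eta)r_n$.
- **(E3)** Each unit cube $A$ of the integer lattice contains at most $nf(A)+\ell\sqrt{nf(A)}+\ell^2$ observations.

Under (1), the probability of (E2) tends to one by the Gaussian tail bound. On (E2), only $O(\ell^{d/2})$ fixed cubes can be occupied, and Bernstein's inequality gives (E3) for all of them. The functions $e^{\mathrm iu\cdot x}$, $|u|\le1$, are Lipschitz in $u$ with a square-integrable constant, so they form a Donsker class (van der Vaart, 1998, Example 19.7). Hence the true probability of $E_n$ is eventually as close to one as we wish, if $T$ is large.

For an event $\mathcal B$, let $\mathcal Z(\mathcal B)$ be its posterior probability times the marginal likelihood, divided by $\prod_if(X_i)$. Then
$$\mathbb E_f[1_{E_n}\mathcal Z(\mathcal B)]=\Pr(\mathcal B\cap E_n).\tag{11}$$
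A bound on the right-hand side for every $T$ therefore gives an $O_P$ bound on $\mathcal Z(\mathcal B)$. Hoeffding's inequality at a maximizing frequency gives
$$\Pr(\text{E1}\mid\text{configuration})\le C\exp\big(-cn\|\hat f_{G,\Sigma}-\hat f\|^2\big).\tag{12}$$
Set $r_0=1+\max_j|\theta_j^\star|$.

**Lemma 5** *For every $\beta>0$ there are $c_0>0$ and $\delta_n\to0$ with the following property. Call a configuration with $K_n\le\ell^2$ good if*

- **(G1)** *$\alpha\le n^{1/8}$ and $\|\hat f_{G,\Sigma}-\hat f\|\le\varepsilon$;*
- **(G2)** *$|\Sigma-I|\le\delta_n$, $\|\hat G-\hat G_\star\|\le\delta_n$, and each $\theta_j^\star$ is within $\delta_n$ of a cluster of size at least $c_0n$;*
- **(G3)** *every cluster $(m,\theta)$ with $|\theta|>r_0$ has $m\le n^{h(|\theta|/r_n)+\eta}$.*

*Then $\Pr(K_n\le\ell^2,\ \text{not good},\ E_n)=O(n^{-\beta})$.*

**Proof.** If $\alpha>n^{1/8}$, each of the first $\lfloor n^{1/8}\rfloor$ observations opens a cluster with conditional probability at least $1/2$. The probability of $K_n\le\ell^2$ is then smaller than any power of $n$. By this and (12), we may assume (G1). Since $|\hat f|\ge1/2$ near the origin, (G1) forces $|\Sigma|\le C$. With $\Delta=\Sigma-I$, it follows that
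$$\big\|\hat G(u)-\hat G_\star(u)e^{u^\top\Delta u/2}\big\|\le C\varepsilon.\tag{13}$$

*Step 1: few clusters are heavy.* Call a cluster heavy if its size exceeds $n^{3/4}$. Condition on $\Sigma$ and all sizes. Fix $L$ heavy clusters and condition also on all other locations. Put $\xi=n^{-1/(16L)}$.

Suppose that two tuples $\theta_{1:L}$ and $\tilde\theta_{1:L}$ of locations both satisfy (13), and that each is $\xi$-separated. Then $\sum_i(m_i/n)(\delta_{\theta_i}-\delta_{\tilde\theta_i})$ has Fourier transform $O(\varepsilon)$ on the unit ball. Let $y$ range over the $2L-1$ listed points other than $\theta_1$. Choose $|u_y|\le1/(2L)$ with
$$|e^{\mathrm iu_y\cdot\theta_1}-e^{\mathrm iu_y\cdot y}|\ge c\min(1,|\theta_1-y|).$$
Integrating $\prod_y(e^{\mathrm iu_y\cdot\theta}-e^{\mathrm iu_y\cdot y})$ against the signed measure gives
$$n^{-1/4}\prod_y\min(1,|\theta_1-y|)\le C\varepsilon.$$
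Every factor is at least $\xi/2$, except possibly that of the nearest $\tilde\theta_i$. So $\theta_1$ is within $C\ell n^{-1/8}$ of some $\tilde\theta_i$, and the same holds for $\theta_2,\dots,\theta_L$.

Keep $\tilde\theta$ fixed. As $q_n$ is uniformly bounded, the $L$ locations are separated and satisfy (13) with probability $O((\ell n^{-1/8})^L)$.

If $M$ locations contain no separated $L$-tuple, they all lie within $\xi$ of a subset of fewer than $L$ of them. This has probability $O(\xi^{M-L})$. Choose $L$ large and then $M$ large. At a cost of $O(n^{-\beta})$, we may assume that at most $M$ clusters are heavy. The others have total $G$-mass at most $\ell^2n^{-1/4}$.

*Step 2: the covariance converges at a polynomial rate.* Take any sequence of the remaining configurations. By (G1), the laws $f_{G,\Sigma}$ are tight, and hence so are the measures $G$. A subsequential limit of $(G,\Sigma)$ has at most $M$ atoms. The characteristic function of its mixture equals $\hat f$ on the unit ball, and so everywhere by analyticity. Its covariance is nonsingular, since $f$ is a density. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), so the limit is $(G_\star,I)$. This proves (G2), with $c_0=\min_jp_j/(2M)$.

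For the rate we use a determinant, in the manner of Lindsay (1989). Fix a unit vector $v$. The matrix $[\hat G((j-k)v/M)]_{0\le j,k\le M}$ is within $O(\ell^2n^{-1/4})$ of a matrix of rank at most $M$. By (13), the entire function
$$\mathcal D(x)=\det\Big[\hat G_\star\big((j-k)v/M\big)\,e^{(j-k)^2x/(2M^2)}\Big]_{0\le j,k\le M}$$
is $O(n^{-1/5})$ at $x=v^\top\Delta v$. It tends to $1$ as $x\to-\infty$, so it vanishes to at most finite order at $0$. Since $\Delta\to0$, we obtain $|v^\top\Delta v|\le n^{-c}$. Using finitely many $v$ gives $|\Delta|\le n^{-c}$.

*Step 3: the central clusters reproduce $f$ far into its tails.* Fix $k$ with $|\Delta|^k\le1/n$, and define
$$\mathcal TF=\sum_jp_j\sum_{i<k}\frac1{i!}\Big(\big(-\tfrac12\nabla^\top\Delta\nabla\big)^iF\Big)(\theta_j^\star).$$
By (13), $\int F\,dG=\mathcal TF+O(\varepsilon)$ uniformly over $F(\theta)=e^{\mathrm iu\cdot\theta}$ with $|u|\le1$.

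Let $\phi$ be the characteristic function of the uniform law on the ball of radius $1/(tk)$, and put $V(\theta)=\prod_j(1-\phi(\theta-\theta_j^\star))^k$. Then $V$ is the Fourier transform of a finite complex measure on the unit ball. Moreover $V\asymp\min(1,\min_j|\theta-\theta_j^\star|)^{2k}$ and $\mathcal TV=0$. Hence $\int V\,dG=O(\varepsilon)$.

Functions of $u$ of the form monomial times $e^{\mathrm iu\cdot\theta_j^\star}$ are linearly independent on the unit ball. We can therefore fix finitely many frequencies in that ball whose exponentials interpolate arbitrary derivatives of order less than $2k$ at the $\theta_j^\star$. For $F\in C_b^{2k}$, the interpolant $P$ has coefficients $O(\|F\|_{C^{2k}})$. It satisfies $\mathcal TP=\mathcal TF$ and $|F-P|\le C\|F\|_{C^{2k}}V$. Thus
$$\Big|\int F\,dG-\mathcal TF\Big|\le C\varepsilon\|F\|_{C^{2k}}.$$

Apply this to $F(\theta)=\chi(\theta)\mathcal N(y\mid\theta,\Sigma)$ with $|y|\le2r_n$. Here $0\le\chi\le1$ is smooth, equals one near the $\theta_j^\star$, and vanishes for $|\theta|>r_0$. Since $\ell|\Delta|\to0$, we have $\|F\|_{C^{2k}}\le f(y)e^{O(\sqrt\ell)}$.

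By the heat equation, $\mathcal TF$ is the Taylor polynomial at $s=0$, evaluated at $s=1$, of $s\mapsto\sum_jp_j\mathcal N(y\mid\theta_j^\star,\Sigma-s\Delta)$. It therefore differs from $f(y)$ by at most $|\Delta|^kf(y)e^{O(\sqrt\ell)}$. We conclude that
$$\int_{|\theta|\le r_0}\mathcal N(y\mid\theta,\Sigma)\,G(d\theta)\ge f(y)\big(1-n^{-1/2}e^{O(\sqrt\ell)}\big)\qquad(|y|\le2r_n).\tag{14}$$

*Step 4: clusters above the boundary are detected.* Suppose that $(m,\theta)$ violates (G3), and put $w=|\theta|/r_n$. If $w<1$, let $\kappa=\min(2,1/w)$. Direct calculation gives
$$h(w)=(\kappa-1)^2w^2+\tfrac12(1-\kappa^2w^2)=1-\frac1\kappa-(\kappa-1)w^2.\tag{15}$$
Let $A$ be the lattice cube containing $\kappa\theta$, and put $N=nf(A)=n^{1-\kappa^2w^2}e^{O(\sqrt\ell)}$. The cluster contributes
$$m\,n^{-(\kappa-1)^2w^2}e^{O(\sqrt\ell)}\ge(1+\sqrt N)\,n^\eta e^{-C\sqrt\ell}$$
to the expected count in $A$. By (14), the clusters located in the ball of radius $r_0$ contribute at least $N-\sqrt Ne^{O(\sqrt\ell)}$. The expected count thus exceeds $N+2(\ell\sqrt N+\ell^2)$.

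If $w\ge1$, take the cube containing $\theta$. Then $N\le e^{O(\sqrt\ell)}$ and the cluster alone contributes at least $cn^\eta$, so the same conclusion holds. In both cases, Chernoff's lower-tail bound shows that (E3) has conditional probability at most $e^{-c\ell^2}$. ∎

### B.4. An upper bound

In a good configuration, choose $t$ *main* clusters $(n_j,\mu_j)$ as in (G2). The others are *extra*, and we denote their list by $\mathbf c$. Call a cluster $(m,\theta)$ *hidden* if $m\le n^{h(|\theta|/r_n)-\eta}$. This requires $|\theta|<r_n$.

Looking at one observation from each extra cluster gives
$$\Pr(\text{E2}\mid\text{configuration})\le\prod_{(m,\theta)\in\mathbf c}g_n(\theta)^2,\qquad g_n(\theta)=\min\big\{1,\,Ce^{-c(|\theta|-(1+\eta)r_n)_+^2}\big\},\tag{16}$$
where $C\ge1$. Let $m^+(\theta)$ equal $n$ for $|\theta|\le r_0$, and $n^{h(|\theta|/r_n)+\eta}$ otherwise. Define
$$\Lambda_n^-(\sigma)=\int\sum_{m:\,(m,\theta)\text{ hidden}}\omega_\sigma(m)\,Q_n(d\theta),\qquad\Lambda_n^+(\sigma)=\int g_n(\theta)\sum_{m\le m^+(\theta)}\omega_\sigma(m)\,Q_n(d\theta).$$
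Put $D=t-1+td+d(d+1)/2$ and
$$y_n=N_n\,n^{-D/2}\,\varpi_n(I)\prod_jq_n(\theta_j^\star)/p_j.$$
Assumptions 1 and 2 give $y_n\ge n^{-C}$.

**Lemma 6** *Let $\mathcal G_j$ be the event that the configuration is good and has $j$ extra clusters, not all hidden. Uniformly in $j$,*
$$\Pr(\mathcal G_j\cap E_n)\le Cy_n(S_j^+-S_j^-).$$

**Proof.** Fix $\mathbf c$. Consider two good choices of $(w_i,\mu_i,\Sigma)$, where $w_i=n_i/n$, at distance $\delta$ from each other. By (G2), the difference of their mixture characteristic functions, multiplied by $e^{u^\top\Sigma u/2}$, is
$$\sum_{i=1}^te^{\mathrm iu\cdot\theta_i^\star}\Big[(w_i-\tilde w_i)+\mathrm i\tilde w_i\,u\cdot(\mu_i-\tilde\mu_i)-\tfrac12p_i\,u^\top(\Sigma-\tilde\Sigma)u\Big]+O(\delta_n\delta).\tag{17}$$
By linear independence and $\tilde w_i\ge c_0$, its norm is at least $c\delta$.

For $x\ge1$, the good choices with $\|\hat f_{G,\Sigma}-\hat f\|\le x/\sqrt n$ therefore form a set of diameter $O(x/\sqrt n)$. Use counting measure on the main sizes, whose sum is fixed, and Lebesgue measure on $(\mu,\Sigma)$. This set then has measure $O(x^Dn^{t-1-D/2})$. Summing over integer $x$, the square root of the bound (12) integrates to $O(n^{t-1-D/2})$.

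Conditionally on the configuration, $\Pr(E_n)\le\Pr(\text{E1})^{1/2}\Pr(\text{E2})^{1/2}$. On good configurations,
$$\varpi_n(\Sigma)\prod_{i\le t}\omega_\sigma(n_i)q_n(\mu_i)\le C\,\frac{n^{-t-t\sigma}}{\Gamma(1-\sigma)^t}\,\varpi_n(I)\prod_{i\le t}q_n(\theta_i^\star).$$
The main clusters can be placed in the list in $(t+j)!/j!$ ways. Finally, by (G3), the lists $\mathbf c$ that are not entirely hidden have total weight at most $(\Lambda_n^+)^j-(\Lambda_n^-)^j$, including the factors $g_n$ from (16). Substituting these bounds in (10) and integrating over $\pi$ proves the lemma. ∎

### B.5. Hidden clusters leave the likelihood unchanged

Write $\zeta=(v_{1:t},\mu_{1:t},\Sigma)$ for the $D$-dimensional parameter of a $t$-component mixture $f_\zeta$ with weights $v_i$. Let $U_n$ be the ball of radius $\ell^2/\sqrt n$ around the true value $\zeta_\star$, and put
$$I_n=n^{D/2}\int_{U_n}\prod_{i=1}^n\frac{f_\zeta(X_i)}{f(X_i)}\,d\zeta.$$

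We claim that $1/I_n=O_P(1)$. The map $\zeta\mapsto f_\zeta$ is Lipschitz near $\zeta_\star$ in Hellinger distance. For $|\zeta-\zeta_\star|\le\delta/\sqrt n$, the integrand is therefore within $C\delta$ of $1$ in mean. Its average over that ball exceeds $1/2$ with probability at least $1-2C\delta$, which proves the claim.

Suppose that a configuration consists of $t$ heavy clusters $(n_i,\mu_i)$ and $j$ hidden ones. Attach auxiliary weights $v\sim{\rm Dirichlet}(n_1-\sigma,\dots,n_t-\sigma)$ to the heavy clusters. Let $\mathcal H_j$ be the event that the configuration has this form, that $\alpha\le n^{1/8}$, and that $\zeta\in U_n$ for some ordering of the heavy clusters. Such an ordering is unique.

**Lemma 7** *Uniformly in $j\le\ell^2$,*
$$\mathcal Z(\mathcal H_j)=(1+o(1))\,y_nS_j^-\,(I_n+\xi_{n,j}),\qquad\text{where }\ \sup_j\mathbb E_f|\xi_{n,j}|\to0.$$

**Proof.** Fix the hidden list $\mathbf c$. Its total size is at most $\ell^2n^{1/2-\eta}=o(\sqrt n)$. Let $n'=\sum_{i\le t}n_i$. The product of $\prod_{i\le t}\omega_\sigma(n_i)$ and the Dirichlet density of $v$ equals
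$$\frac{\Gamma(n'-t\sigma)}{n'!\,\Gamma(1-\sigma)^t}\ \prod_{i\le t}v_i^{-1-\sigma}\cdot{\rm Multinomial}(n_1,\dots,n_t;\,n',v).\tag{18}$$
Summing over the sizes turns the $n'$ corresponding observations into an i.i.d. sample from $f_\zeta$. Let $P_{\zeta,\mathbf c}$ be the law of a random permutation of this sample and the observations of $\mathbf c$. The restriction to heavy sizes changes this law by at most $e^{-cn}$ in total variation.

On $U_n$, the factors $v_i^{-1-\sigma}$, $q_n(\mu_i)$ and $\varpi_n(\Sigma)$ are uniformly asymptotic to their values at $\zeta_\star$. Also $\Gamma(n'-t\sigma)/n'!\sim n^{-1-t\sigma}$ uniformly in $\sigma$. By (10), replacing $P_{\zeta,\mathbf c}$ with $f_\zeta^{\otimes n}$ thus gives the main term $y_nS_j^-I_n$. Since $n^{D/2}|U_n|=O(\ell^{2D})$, it remains to prove
$$\|P_{\zeta,\mathbf c}-f_\zeta^{\otimes n}\|_{\rm TV}\le\exp(-c\ell^{3/4})\qquad(\zeta\in U_n).\tag{19}$$

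Replace the hidden clusters by draws from $f_\zeta$, one cluster at a time. Appending independent observations and permuting cannot increase total variation. It therefore suffices to treat one hidden cluster $(m,\theta)$ in a sample of size $n''\in[n/2,n]$. We use the truncated second-moment method from sparse mixture detection.

Let $k$ be the density of $\mathcal N(\theta,\Sigma)$, and put $w=|\theta|/r_n$ and $\kappa=\min(2,1/w)$. Bounding $f_\zeta$ below by one of its components gives
$$\int k^\kappa f_\zeta^{1-\kappa}\le n^{\kappa(\kappa-1)w^2}e^{O(\sqrt\ell)}.$$
By (15),
$$z:=n\,(m/n)^\kappa\int k^\kappa f_\zeta^{1-\kappa}\le n^{-\kappa\eta}e^{O(\sqrt\ell)}.$$
For $A=\{k\le(n/m)f_\zeta\}$, the definition of $z$ gives
$$m\,k(A^c)\le z,\qquad\frac{m^2}n\int_A\frac{k^2}{f_\zeta}\le z.$$
Replacing $k$ by its conditional density $k_A$ on $A$ therefore costs at most $z$ in total variation.

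After this replacement, the likelihood ratio is the average of $\prod_{i\in\mathcal I}(k_A/f_\zeta)(X_i)$ over all $m$-subsets $\mathcal I$. Its second moment is $\mathbb E\,x^{|\mathcal I\cap\mathcal I'|}$, where $x=\int k_A^2/f_\zeta$ and $\mathcal I,\mathcal I'$ are independent uniform subsets. A hypergeometric variable is smaller in convex order than the corresponding binomial (Hoeffding, 1963, Theorem 4). Hence this moment is at most $\exp(m^2x/n'')\le e^{8z}$. The total variation distance is thus $O(\sqrt z)$. Summing over at most $\ell^2$ clusters proves (19). ∎

### B.6. Proof of Proposition 4

*Part 1.* Telescoping gives $\sigma\sum_{m\le x}\omega_\sigma(m)=1-\prod_{i\le x}(1-\sigma/i)$. For $x\ge1$, the product lies between $(1-\sigma)x^{-\sigma}$ and $x^{-\sigma}$. Hence, for $z>0$,
$$\lambda_\sigma(z)\le\sum_{m\le n^z}\omega_\sigma(m)\le\Big(1+\frac1{z\ell}\Big)\lambda_\sigma(z).$$
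By concavity, $\lambda_\sigma(z')/\lambda_\sigma(z)$ lies between $1$ and $z'/z$.

Fix $w_0<1$. On $\{|\theta|\le w_0r_n\}$, the integrand of $\Lambda_n^-$ is therefore asymptotic to that of $\Lambda_n$, uniformly in $\theta$ and $\sigma$. The same holds for $\Lambda_n^+$ on $\{r_0<|\theta|\le w_0r_n\}$. All three integrands are at most $2g_n(\theta)\lambda_\sigma(1)$, and $\Lambda_n\ge H_n\lambda_\sigma(1)$. It thus suffices to show that the integral of $g_n$ against $Q_n$ over the omitted regions is small compared with $H_n$.

If $\varsigma=0$, then $Q_n(|\theta|>w_0r_n)\to0$ and $H_n\to1/2$, which proves the claim for $\Lambda_n^-$. If $\varsigma>0$, the density of $\theta/r_n$ is at most $CH_n$. The omitted regions then contribute at most $CH_n(1-w_0+o(1))$. Let $w_0\uparrow1$.

*Parts 2 and 3 for deterministic priors.* Consider a good configuration whose extra clusters are all hidden. These have total mass $o(n^{-1/2})$. By (G1), and the expansion (17) with the truth as the second choice, $(n_i/n,\mu_i,\Sigma)$ is within $O(\varepsilon)$ of $\zeta_\star$. By concentration of the Dirichlet law, $\zeta\notin U_n$ then has conditional probability at most $e^{-c\ell^2}$.

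Combining this with Lemma 5, there is an event $\mathcal B_n$ with $\Pr(\mathcal B_n\cap E_n)=O(n^{-\beta})$ such that $\{K_n<t\}\subset\mathcal B_n$ and
$$\mathcal H_j\subset\{K_n=t+j\}\subset\mathcal H_j\cup\mathcal G_j\cup\mathcal B_n\qquad(t+j\le\ell^2).$$
Recall that $\beta$ is arbitrary, $y_n\ge n^{-C}$ and $1/I_n=O_P(1)$. Since $\mathcal G_0$ is empty and $S_0^\pm=1$, Lemma 7 gives
$$\mathcal Z(K_n=t)=(1+o_P(1))\,y_nI_n.$$
Sum Lemmas 6 and 7 over $J_n$, use (11), and divide by this quantity. This proves part 2 and the assertion about $K_n<t$.

Now let $\varsigma>0$. Given the partition and $\Sigma$, pick one observation from each cluster. These are independent with law $\mathcal N(0,s_n^2B+\Sigma)$. By Anderson's inequality, each lies in the ball of radius $2r_n$ with probability at most $Q_n(|\theta|\le2r_n)\le\bar\rho$, for a constant $\bar\rho<1$. Thus
$$\Pr(K_n=k,\,E_n)\le\bar\rho^{\,k},\tag{20}$$
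which proves the assertion about $K_n>\ell^2$.

*Data-dependent priors.* Replacing $\varpi_n$ by $\hat\varpi_n$ multiplies all odds by $1+o_P(1)$, uniformly.

Suppose that $Q_0$ depends on the data, so that $\varsigma>0$. Consider a cluster with size $m$ and sample mean $\bar X$. Its marginal likelihood involves $Q_0$ only through the factor $\mathcal N(\bar X\mid\hat b_n,\hat B_n+\Sigma/m)$. On (E2) we have $|\bar X|\le Cs_n$. By Assumption 1, the ratio of this factor to $\mathcal N(\bar X\mid0,s_n^2B+\Sigma/m)$ then tends to one in probability, uniformly in the cluster and in $\Sigma$.

There are therefore deterministic $\delta'_n\to0$ such that, with probability tending to one, each $\mathcal Z(K_n=k)$ is multiplied by a factor between $(1-\delta'_n)^k$ and $(1+\delta'_n)^k$. Lemmas 6 and 7 hold term by term, so they can be summed with these weights. This amounts to replacing $\Lambda_n^\pm$ by $(1\pm\delta'_n)\Lambda_n^\pm$, which preserves part 1.

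By (20), the discarded events contribute at most
$$\sum_k(1+\delta'_n)^k\min(Cn^{-\beta},\bar\rho^{\,k})+\sum_{k>\ell^2}(1+\delta'_n)^k\bar\rho^{\,k}=O(n^{-\beta/2})$$
in (11). As $\beta$ is arbitrary, parts 2 and 3 still hold. ∎

## Appendix C. Details on the range prior

For data from (1), the Gaussian tail bounds give $R_i/(2r_n\sqrt{\Sigma_{\star,ii}})\to1$ in probability. The median and midrange are $o_P(r_n)$. Hence (3) satisfies Assumption 1 with $s_n=2c_nr_n$ and $B={\rm diag}(\Sigma_\star)$, whenever $1/C\le c_n\le n^C$.

In the hierarchical prior, $\Sigma^{-1}\mid C_0\sim\mathcal W(c_1,C_0)$ and $C_0\sim\mathcal W(c_2,G_0)$. The shapes $c_1,c_2>(d-1)/2$ are fixed, and $G_0$ is a constant multiple of ${\rm diag}(R_1^{-2},\dots,R_d^{-2})$. In the shape–rate parametrization, integrating out $C_0$ gives
$$\hat\varpi_n(\Sigma)=C\,(\det G_0)^{c_2}\,(\det\Sigma)^{c_2-(d+1)/2}\,\det(I+G_0\Sigma)^{-c_1-c_2}.$$
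Define $\varpi_n$ by replacing each $R_i$ with $2r_n\sqrt{\Sigma_{\star,ii}}$. The two versions of $G_0$ agree up to factors $1+o_P(1)$ in the positive semidefinite order, so $\hat\varpi_n/\varpi_n\to1$ in probability, uniformly in $\Sigma$. The deterministic $G_0$ is of order $1/\log n$, which gives the remaining conditions of Assumption 2.
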